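# A Short Proof of Uniform Bootstrap Validity in a Large Bayesian Game with Heterogeneous Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojevnikov and Song (2023) construct a bootstrap confidence set for the payoff parameters of a single large Bayesian game whose players need not share a prior. Their main theorem states that this set is uniformly asymptotically valid. We give a short proof that covers general payoffs and any finite action set. It uses the Lindeberg–Feller theorem, Anderson's inequality and the bounded differences inequality, and needs no smoothing, anti-concentration estimate or Berry–Esseen bound. It also shows that the eigenvalue condition can be removed from the binary theorem and weakened in its multinomial extension.

## 1. Introduction

Data on social interactions often record one play of one game among many agents. When the agents disagree about the distribution of types, such data cannot reveal what each of them believes. Kojevnikov and Song (2023), henceforth KS, address this problem by bounding each player's hindsight regret, following Kalai (2004) and Deb and Kalai (2015). The bound yields moment inequalities that do not involve beliefs. The main theorem of KS says that a multiplier bootstrap based on these inequalities is uniformly valid as the number of players grows.

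The only earlier proof known to us is theirs, and it is quantitative. It develops an anti-concentration inequality through Schur complements, a normal approximation through smoothing and Lindeberg replacement, and a comparison of Gaussian laws through interpolation. It also invokes the martingale Berry–Esseen bound of Kojevnikov and Song (2022). In this paper, we replace these four tools with two observations.

First, McDiarmid's tail bound is never attained. The moment inequalities of a player whose incentives depend on others therefore hold with slack, and the slack is at least proportional to the variance of that player's action. Summed over such players, the slack absorbs their sampling noise. Only the remaining players require a central limit theorem, and their bootstrap summands are independent.

Second, the test statistic is bounded by a maximum over finitely many fixed directions. We rescale each direction by the sum of its threshold and its standard deviation. These two quantities then cannot both vanish in the limit, so the limiting acceptance region is a box whose boundary has Gaussian measure zero. Ordinary weak convergence suffices, however degenerate the covariance matrix is.

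The argument also settles two difficulties in the original treatment. The proof in KS treats the bootstrap centering as a function of the covariates, although it depends on the other players' actions. In addition, their eigenvalue condition can hold only when there is a single instrument. We discuss both points in Section 2.4.

Several ingredients come from earlier work. From KS we keep the passage from equilibrium to moment inequalities, the concentration argument for the sample moments, and the Bonferroni decomposition, which they adapted from Romano, Shaikh and Wolf (2014). The use of a Gaussian comparison to show that the bootstrap is conservative under heterogeneous means appears in KS and in Kuchibhotla et al. (2018, Remark E.1). Proving uniformity along subsequences is standard; see Andrews and Guggenberger (2009) and Andrews and Soares (2010). That exponential tail bounds can be strictly improved is also well known (Talagrand, 1995; Pinelis, 2006). We need only a crude improvement, which we prove directly.

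Our second observation is related to recent work on degenerate Gaussian vectors. Vijaykumar (2026) bounds the density of a centered maximum by exploiting the fact that low-variance coordinates correspond to distant faces of a polytope. Chernozhukov and Koike (2026) obtain anti-concentration and bootstrap bounds that permit singular covariance matrices. Those papers seek rates in high dimensions. Here the dimension is fixed and the theorem asserts no rate, so we do not need their results.

Section 2 describes the game and the procedure and states the results, and Section 3 concludes. Appendix A contains the proofs. Appendix B proves two auxiliary lemmas, which do not involve the game and can be read first.

## 2. Inference on a Large Bayesian Game

### 2.1. The Setup

Each player $i\in N=\{1,\dots,n\}$ chooses an action from a set $A=\{a_1,\dots,a_k\}$, where $k\ge2$. The player's payoff state is $\tau_i=(X_i,\eta_i)$, of which the researcher sees only $X_i$. The player's information is $\mathcal I_i=\sigma(\eta_i,\mathcal X)$, where $\mathcal X=(X_j)_{j\in N}$. The payoff $u_i(a,y_{-i};\tau_i)$ depends on $y_{-i}$ only through the actions in a neighborhood $N(i)\subset N\setminus\{i\}$. We write
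$$u_i^\Delta(a,a',y_{-i};\tau_i)=u_i(a,y_{-i};\tau_i)-u_i(a',y_{-i};\tau_i).$$
Let $\mathsf P$ be the objective probability, $\mathsf Q_i$ the belief of player $i$, and $Y_i$ the observed action. Expectations without a subscript are taken under $\mathsf P$.

**Assumption 2.1.**

(i) Under $\mathsf P$ and under every $\mathsf Q_i$, the variables $\eta_1,\dots,\eta_n$ are independent given $\mathcal X$.

(ii) Each $Y_i$ is $\mathcal I_i$-measurable, and $\mathsf E_{\mathsf Q_i}[u_i^\Delta(Y_i,a',Y_{-i};\tau_i)\mid\mathcal I_i]\ge0$ holds $\mathsf Q_i$-a.s. for every $a'\in A$.

(iii) For some $\theta_0\in\Theta$ and all $i$, we have $u_i=u_{i,\theta_0}$, and the law of $\eta_i$ given $\mathcal X$ under $\mathsf P$ is $F_{\theta_0}(\cdot\mid X_i)$.

These are the independence, equilibrium and parametric assumptions of KS. They state (iii) conditionally on $X_i$ but use it conditionally on $\mathcal X$, as their notation list makes explicit. This reading is necessary. Otherwise $X_1$ could carry a shock common to $\eta_2,\dots,\eta_n$, and the theorem would fail even without interactions.

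Fix $\rho\in(0,1)$ and $\kappa\ge0$ with $(1+\kappa)\rho<1$, and put $\bar\rho=\rho/(k-1)$.

**Definition 2.1.** Player $i$ is *regular* if $\mathsf P\ll\mathsf Q_i$ and
$$|\mathsf Q_i(H\mid\mathcal I_i)-\mathsf P(H\mid\mathcal I_i)|\le\kappa\bar\rho\quad(\mathsf P\text{-a.s.})$$
for every $H\in\bigvee_{j\in N(i)}\mathcal I_j$ such that $\mathsf Q_i(H\mid\mathcal I_i)\ge1-\bar\rho$ holds $\mathsf Q_i$-a.s. The number of players who are not regular is denoted by $B_{\mathsf P}$.

The main text of KS takes $k=2$ and $\kappa=0$, and its belief assumption gives $B_{\mathsf P}=0$. Their Appendix B allows a vanishing fraction of exceptions. Every player in their set $N_{\mathsf P}(\kappa,\rho)$ is regular.

### 2.2. Hindsight Regrets and Moment Inequalities with Slack

For a function $f$ of the action profile, let $V_j(f)$ be the largest change in $f$ that can result from changing the action of player $j$ alone. The belief-free hindsight regret is
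$$\lambda_i(a,a';\tau_i)=\Big(\tfrac12\ln(1/\bar\rho)\sum_{j\ne i}V_j^2\big(u_i^\Delta(a,a',\cdot\,;\tau_i)\big)\Big)^{1/2}.$$
Call $a$ *acceptable* at $(y_{-i},\tau_i)$ if $u_i^\Delta(a,a',y_{-i};\tau_i)\ge-\lambda_i(a,a';\tau_i)$ for all $a'\neq a$. With $\eta_i$ drawn from $F_{\theta_0}(\cdot\mid X_i)$, let $\pi_{i,a,U}(y_{-i})$ be the probability that $a$ is acceptable, and let $\pi_{i,a,L}(y_{-i})$ be the probability that some action other than $a$ is acceptable.

Let $k_{i,a}$ be the number of actions $a'\ne a$ with $\sup_\eta\lambda_i(a,a';X_i,\eta)>0$, and set
$$r_{i,a,U}=(1+\kappa)\bar\rho\,k_{i,a},\qquad r_{i,a,L}=\max_{a'\ne a}r_{i,a',U}.$$
Both numbers lie in $[0,1)$. (The printed multinomial formula for $r_{i,a,L}$ in KS has a misprint in the range of its inner sum. The form above is the one that their proof uses and that agrees with their binary case.) Define
$$L_{i,a}=1-\frac{\pi_{i,a,L}(Y_{-i})}{1-r_{i,a,L}},\qquad U_{i,a}=\frac{\pi_{i,a,U}(Y_{-i})}{1-r_{i,a,U}},\qquad p_{i,a}=\mathsf P(Y_i=a\mid\mathcal X).$$
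A best reply to $y_{-i}$ is always acceptable, so $\pi_{i,a,L}+\pi_{i,a,U}\ge1$. Hence, for every player,
$$L_{i,a}\le U_{i,a},\qquad L_{i,a}\le1,\qquad U_{i,a}\ge0.\tag{2.1}$$

Call player $i$ *strategic*, and set $s_i=1$, if $k_{i,a}>0$ for some $a$. Otherwise set $s_i=0$. The indicator $s_i$ is a function of $X_i$. When $s_i=0$, neither $L_{i,a}$ nor $U_{i,a}$ depends on $Y_{-i}$.

**Proposition 2.1.** *Suppose that Assumption 2.1 holds, and let $\chi=\bar\rho^{\,3}(1-\bar\rho)^2$. For every regular player $i$ and every $a\in A$, $\mathsf P$-a.s.,*
$$p_{i,a}-\mathsf E[L_{i,a}\mid\mathcal X]\ge\chi s_i(1-p_{i,a})\quad\text{and}\quad \mathsf E[U_{i,a}\mid\mathcal X]-p_{i,a}\ge\chi s_i\,p_{i,a}.$$

With zero on the right-hand sides, these are the moment inequalities of KS. The size of $\chi$ will not matter, as long as it is positive and free of $n$.

### 2.3. Bootstrap Inference

We describe the procedure of KS using sums instead of averages. Our $T$, $T^*$, $q^*$ and $c^*$ are $\sqrt n$ times theirs, and the confidence set is the same. Operations and inequalities on vectors are elementwise, with $[x]_+=x\vee0$ and $[x]_-=[-x]_+$. The $\gamma$-quantile of a distribution function $F$ is $\inf\{x:F(x)\ge\gamma\}$. Fix $\alpha\in(0,1)$ and $\nu\in(0,\alpha/2)$.

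*A. Sample Moments.* Choose instruments $\mathbf g_i=\mathbf g_i(X_i)\in[0,C_g]^m$, and let $d=(k-1)m$. Let $\mathbf Y_i$, $\mathbf L_i$, $\mathbf U_i$ and $\mathbf p_i$ collect $1\{Y_i=a\}$, $L_{i,a}$, $U_{i,a}$ and $p_{i,a}$ over $a\ne a_1$. Put
$$M_L=\sum_{i\in N}(\mathbf Y_i-\mathbf L_i)\otimes\mathbf g_i,\qquad M_U=\sum_{i\in N}(\mathbf Y_i-\mathbf U_i)\otimes\mathbf g_i.$$
We index the $d$ coordinates by $h=(a,\ell)$.

*B. Test Statistic.* Let $w_L$ be an $\mathcal X$-measurable vector with
$$w_{L,h}\ge\Big(\tfrac12\ln(4d/\nu)\sum_{j\in N}\Big(\sum_{i\ne j}V_j(L_{i,a})\,g_{i,\ell}\Big)^2\Big)^{1/2},\tag{2.2}$$
and let $w_U$ satisfy the same condition with $U_{i,a}$ in place of $L_{i,a}$. The general construction in KS takes equality. The inequality also permits closed-form upper bounds on the variations. The statistic is
$$T=\big\|[M_L+w_L]_-+[M_U-w_U]_+\big\|_1.$$

*C. Critical Value.* Let $\boldsymbol\mu_i^*=[(\mathbf L_i+\mathbf U_i)/2]_+\wedge1$. Draw i.i.d. standard normal variables $\varepsilon_i$, independently of everything else, and put
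$$z_i=(\mathbf Y_i-\boldsymbol\mu_i^*)\otimes\mathbf g_i,\qquad S^*=\sum_{i\in N}z_i\varepsilon_i.$$
Let $q^*$ be the $(1-\nu/2)$-quantile of $\|S^*\|_\infty$ given the data, and define
$$\hat\varphi=[M_L-w_L-q^*]_+\wedge[M_U+w_U+q^*]_-,$$
$$T^*=\big\|[S^*+\hat\varphi]_-+[S^*-\hat\varphi]_+\big\|_1=\sum_h\big[|S_h^*|-\hat\varphi_h\big]_+.$$
The critical value $c^*$ is the $(1-\alpha+2\nu)$-quantile of $T^*$ given the data.

*D. Confidence Set.* Compute these quantities with $\theta$ in place of $\theta_0$. For a nonrandom $\epsilon_n\ge0$, set
$$CS=\{\theta\in\Theta:T(\theta)\le c^*(\theta)\vee\sqrt n\,\epsilon_n\}.$$

### 2.4. Uniform Validity

Let $\mathcal P_0$ be a family of objective probabilities satisfying Assumption 2.1. The family, the game, the beliefs and the equilibrium may all change with $n$, while $k,m,\rho,\kappa,\alpha,\nu$ and $C_g$ stay fixed. Define
$$\zeta_i=(\mathbf Y_i-\mathbf p_i)\otimes\mathbf g_i,\qquad\Sigma_i=\mathsf E[\zeta_i\zeta_i^\top\mid\mathcal X],\qquad\Sigma=\sum_{i\in N}\Sigma_i.$$

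**Theorem 2.1.** *Suppose that for some sequence $R_n\to\infty$,*
$$\sup_{\mathsf P\in\mathcal P_0}B_{\mathsf P}=o(R_n)\quad\text{and}\quad\sup_{\mathsf P\in\mathcal P_0}\mathsf P\Big(\sqrt n\,\epsilon_n+\sqrt{\lambda_{\min}(\Sigma)}<R_n\Big)\to0.\tag{2.3}$$
*Then*
$$\limsup_{n\to\infty}\sup_{\mathsf P\in\mathcal P_0}\mathsf P(\theta_0\notin CS)\le\alpha-\nu/2.$$

This theorem contains both validity theorems of KS.

- **The binary theorem (their Section 2.3).** Here $B_{\mathsf P}=0$ and $\epsilon_n=\epsilon>0$. Take $R_n=\sqrt n\,\epsilon$. Their eigenvalue condition is not needed.
- **The multinomial theorem (their Appendix B).** This assumes that, uniformly over $\mathcal P_0$, $B_{\mathsf P}=O(r_n\sqrt n)$ and $\mathsf P(\min_i\lambda_{\min}(\Sigma_i)<r_n)\to0$, where $r_n\to0$ and $n^{1/6}r_n\to\infty$. Since $\lambda_{\min}(\Sigma)\ge n\min_i\lambda_{\min}(\Sigma_i)$, we can take $R_n=\sqrt{nr_n}$. Their restriction $\epsilon_n^{-1}=o(n^{1/8})$ is not needed.

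The weaker eigenvalue condition matters in practice. The matrix $\Sigma_i=\operatorname{Var}(\mathbf Y_i\mid\mathcal X)\otimes\mathbf g_i\mathbf g_i^\top$ has rank at most $k-1$, so it is singular whenever $m\ge2$. Condition (2.3) allows any fixed number of instruments.

The dependence of $\boldsymbol\mu_i^*$ on $Y_{-i}$ also matters, because the bootstrap covariance $\sum_iz_iz_i^\top$ need not concentrate around its mean given $\mathcal X$. For example, if all other players respond to player 1 alone, it generally depends on $Y_1$ at leading order. Our proof uses concentration only for the part of this sum that comes from non-strategic players.

## 3. Conclusion

The validity of the KS bootstrap follows from the slack in the strategic players' moment inequalities and an ordinary central limit theorem for the other players. The proof also identifies one source of conservativeness. If every player is regular and strategic and $\epsilon_n=\epsilon>0$, then Claims A.1 and A.2 below already give asymptotic coverage of at least $1-\nu$, whatever the value of $c^*$.

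The approach has two limitations. First, the subsequence argument gives no rate of convergence. Second, it keeps $k$, $m$ and $\rho$ fixed, as do the theorems of KS. Letting these vary with $n$ would call for quantitative estimates.

## Appendices

### A. Proofs of the Results in Section 2

**Proof of Proposition 2.1.** Let $\mathsf p$ and $\mathsf q$ be the laws of $Y_{N(i)}$ given $\mathcal X$ under $\mathsf P$ and $\mathsf Q_i$. By Assumption 2.1, they are product measures, and they are also the laws given $\mathcal I_i$. Since $\mathsf P\ll\mathsf Q_i$, all statements below hold $\mathsf P$-a.s.

For a fixed set $D\subset A^{N(i)}$, apply Definition 2.1 to $H=\{Y_{N(i)}\notin D\}\cup\{\mathsf q(D)>\bar\rho\}$. This gives
$$\mathsf q(D)\le\bar\rho\quad\Longrightarrow\quad\mathsf p(D)\le\mathsf q(D)+\kappa\bar\rho.\tag{A.1}$$
(The implication is trivial if $N(i)$ is empty.) There are finitely many sets $D$, so (A.1) holds for all of them simultaneously.

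For $a'\ne Y_i$, consider the $\mathcal I_i$-measurable set
$$D_{a'}=\{y\in A^{N(i)}:u_i^\Delta(Y_i,a',y;\tau_i)<-\lambda_i(Y_i,a';\tau_i)\}.$$
By Assumption 2.1(ii), the function $u_i^\Delta(Y_i,a',\cdot\,;\tau_i)$ has a nonnegative mean under $\mathsf q$. Lemma B.1 therefore gives $\mathsf q(D_{a'})\le\bar\rho-\chi$, and (A.1) gives $\mathsf p(D_{a'})\le(1+\kappa)\bar\rho-\chi$. If $\lambda_i(Y_i,a';\tau_i)=0$, the function is constant and $D_{a'}$ is empty. Thus at most $k_{i,Y_i}$ of these sets are nonempty.

Moreover, $k_{i,a}\ge s_i$ for every $a$. Indeed, if no payoff differential relative to $a$ depends on $y$, then, by subtraction, no payoff differential does. A union bound now yields
$$\mathsf P\big(Y_i\text{ is acceptable at }(Y_{-i},\tau_i)\mid\mathcal I_i\big)\ge1-r_{i,Y_i,U}+\chi s_i.$$
Given $(\mathcal X,Y_{-i})$, the law of $\eta_i$ is $F_{\theta_0}(\cdot\mid X_i)$. Consequently,
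$$\begin{aligned}
\mathsf E[\pi_{i,a,U}(Y_{-i})\mid\mathcal X]&\ge\mathsf P(Y_i=a,\ Y_i\text{ acceptable}\mid\mathcal X)\ge(1-r_{i,a,U}+\chi s_i)\,p_{i,a},\\
\mathsf E[\pi_{i,a,L}(Y_{-i})\mid\mathcal X]&\ge\mathsf P(Y_i\ne a,\ Y_i\text{ acceptable}\mid\mathcal X)\ge(1-r_{i,a,L}+\chi s_i)(1-p_{i,a}).
\end{aligned}$$
Dividing by $1-r_{i,a,U}$ and $1-r_{i,a,L}$, which lie in $(0,1]$, completes the proof. ∎

**Proof of Theorem 2.1.** Dividing $\mathbf g_i$, $w_L$, $w_U$, $\epsilon_n$ and $R_n$ by $C_g$, we may assume that $C_g=1$. Choose $\beta=\beta_n\to\infty$ such that $\sup_{\mathsf P}B_{\mathsf P}=o(\beta)$ and $\beta=o(R_n)$. Take $n$ large enough that $\beta\ge1\vee4\sup_{\mathsf P}B_{\mathsf P}$.

Let $J=\{i:s_i=0\}$ be the set of non-strategic players, and put
$$S=\sum_{i\in J}\zeta_i,\qquad S'=\sum_{i\notin J}\zeta_i,\qquad\sigma_h^2=\operatorname{Var}(S'_h\mid\mathcal X).$$
We count the noise $S'$ as part of the slack by defining
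$$\varphi_L=\mathsf E[M_L\mid\mathcal X]+S',\qquad\varphi_U=-\mathsf E[M_U\mid\mathcal X]-S',\qquad\varphi=\varphi_L\wedge\varphi_U.$$
Let
$$\mathcal E=\{\varphi_h\ge\sigma_h-\beta\text{ for all }h\}\cap\Big\{\sqrt n\,\epsilon_n+\sqrt{\lambda_{\min}(\Sigma)}\ge R_n\Big\}.$$

**Claim A.1.** $\sup_{\mathsf P\in\mathcal P_0}\mathsf P(\mathcal E^c)\to0$.

*Proof.* For $h=(a,\ell)$, we have $\sigma_h^2=\sum_is_ip_{i,a}(1-p_{i,a})g_{i,\ell}^2$. Consider the contribution of player $i$ to $\mathsf E[M_{L,h}\mid\mathcal X]$ or to $-\mathsf E[M_{U,h}\mid\mathcal X]$. For a regular player, Proposition 2.1 shows that it is at least $\chi$ times the $i$-th term of $\sigma_h^2$. For any other player, it is at least $-1$ by (2.1). Both sums are therefore at least $\chi\sigma_h^2-2B_{\mathsf P}$, so that
$$\varphi_h\ge\chi\sigma_h^2-\beta/2-|S'_h|.$$
By Markov's inequality and the inequality of arithmetic and geometric means,
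$$\mathsf P(\varphi_h<\sigma_h-\beta\mid\mathcal X)\le\mathsf P\big(|S_h'|+\sigma_h>\chi\sigma_h^2+\beta/2\mid\mathcal X\big)\le\frac{2\sigma_h}{\chi\sigma_h^2+\beta/2}\le\sqrt{\frac2{\chi\beta}}.$$
Sum over $h$ and use (2.3). □

**Claim A.2.** *There is an event $\mathcal M$ with $\mathsf P(\mathcal M)\ge1-\nu$ on which*
$$T\le\sum_h\big[|S_h|-\varphi_h\big]_+\quad\text{and}\quad\hat\varphi_h\le\big[\varphi_h+|S_h|-q^*\big]_+\ \text{ for all }h.$$

*Proof.* We have
$$M_L-(S+\varphi_L)=-\sum_{i\in N}\big(\mathbf L_i-\mathsf E[\mathbf L_i\mid\mathcal X]\big)\otimes\mathbf g_i,$$
and the same identity holds for $M_U-(S-\varphi_U)$ with $\mathbf U_i$ in place of $\mathbf L_i$. Given $\mathcal X$, these $2d$ coordinates are centered functions of independent actions, and their variations are bounded by the inner sums in (2.2). Apply Lemma B.1 with $p=\nu/(4d)$ to each coordinate and to its negative. It follows that
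$$\mathcal M=\{|M_L-(S+\varphi_L)|\le w_L,\ \ |M_U-(S-\varphi_U)|\le w_U\}$$
has probability at least $1-\nu$. On $\mathcal M$,
$$T\le\sum_h\big([-S_h-\varphi_{L,h}]_++[S_h-\varphi_{U,h}]_+\big),$$
$$\hat\varphi_h\le[\varphi_{L,h}+S_h-q^*]_+\wedge[\varphi_{U,h}-S_h-q^*]_+.$$
By (2.1), $\varphi_L+\varphi_U\ge0$, so for each $h$ at most one of the two terms in the sum is positive. Both bounds follow. □

We now write the bound on $T$ as a maximum. Let $\mathcal V=\{-1,0,1\}^d\setminus\{0\}$, and set
$$b_v=\sum_h|v_h|\varphi_h,\qquad G(x)=\max_{v\in\mathcal V}\big(|v^\top x|-b_v\big).$$
Optimizing over the signs and the support of $v$ shows that $\sum_h[|x_h|-\varphi_h]_+=[G(x)]_+$. Let $c_G^*$ be the $(1-\alpha+2\nu)$-quantile of $G(S^*)$ given the data.

On $\mathcal E\cap\mathcal M\cap\{\|S\|_\infty\le q^*+\beta\}$, Claim A.2 gives $T\le[G(S)]_+$ and $\hat\varphi_h\le[\varphi_h+\beta]_+=\varphi_h+\beta$. The second bound implies $T^*\ge G(S^*)-d\beta$, and hence $c^*\ge c_G^*-d\beta$. Since $\theta_0\notin CS$ requires $T>0$, we obtain
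$$\begin{aligned}
\mathsf P(\theta_0\notin CS)\le{}&\mathsf P(\mathcal E^c)+\nu+\mathsf P\big(\mathcal E,\ \|S\|_\infty>q^*+\beta\big)\\
&+\mathsf P\big(\mathcal E,\ G(S)>(c_G^*-d\beta)\vee\sqrt n\,\epsilon_n\big).
\end{aligned}\tag{A.2}$$

To bound the last two terms, condition on $\mathcal X$ and $(Y_i)_{i\notin J}$. This fixes $J$ and $\varphi$, determines whether $\mathcal E$ occurs, and leaves the law of $(Y_i)_{i\in J}$ given $\mathcal X$ unchanged. For $i\in J$, the centering $\boldsymbol\mu_i^*$ depends only on $X_i$. Thus the vectors $z_i$, $i\in J$, are conditionally independent, and their centered sum is $S$.

Take any sequence of measures in $\mathcal P_0$ and any sequence of conditioning values in $\mathcal E$, outside the null sets on which these properties fail. We apply Lemma B.2 twice to the resulting conditional laws.

First, use the coordinate vectors as directions, with zero offsets, $t=\beta$, $\Delta=1$ and $\gamma=1-\nu/2$. Condition (B.1) holds because $\beta\to\infty$. Since $q^*+\beta\ge(q^*-1)\vee\beta$, the conditional probability of $\{\|S\|_\infty>q^*+\beta\}$ has limit superior at most $\nu/2$.

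Second, use $G$, with $t=\sqrt n\,\epsilon_n$, $\Delta=d\beta$ and $\gamma=1-\alpha+2\nu$. Write $\operatorname{sd}$ for the standard deviation given $\mathcal X$. On $\mathcal E$,
$$b_v\ge\sum_h|v_h|\sigma_h-d\beta\ge\operatorname{sd}(v^\top S')-d\beta.$$
In particular, $t+b_v\ge-\Delta$. Because $\operatorname{sd}(v^\top S)+\operatorname{sd}(v^\top S')\ge\sqrt{v^\top\Sigma v}$ and $\|v\|\ge1$, we also have
$$t+b_v+\operatorname{sd}(v^\top S)\ge\sqrt n\,\epsilon_n+\sqrt{\lambda_{\min}(\Sigma)}-d\beta\ge R_n-d\beta.$$
As $\beta=o(R_n)$, condition (B.1) holds. The conditional probability of the last event in (A.2) therefore has limit superior at most $\alpha-2\nu$.

The sequences were arbitrary, so both bounds hold uniformly over $\mathcal P_0$ and over the conditioning values in $\mathcal E$. Integrating them and using Claim A.1 in (A.2), we conclude that
$$\limsup_{n\to\infty}\sup_{\mathsf P\in\mathcal P_0}\mathsf P(\theta_0\notin CS)\le\nu+\frac\nu2+(\alpha-2\nu)=\alpha-\frac\nu2.\qquad∎$$

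### B. Auxiliary Results

Write $\Phi_\Gamma$ for the law $N(0,\Gamma)$, where $\Gamma$ may be singular. We use three classical results.

- *Bounded differences* (McDiarmid, 1989). Let $f$ be a function of finitely many independent, finitely valued random variables, and let $\Lambda=\sum_jV_j^2(f)$. Then $\mathsf E e^{t(f-\mathsf Ef)}\le e^{t^2\Lambda/8}$ for every real $t$.
- *Anderson's inequality* (Anderson, 1955, Corollary 3). If $W-\Gamma$ is positive semidefinite, then $\Phi_W(K)\le\Phi_\Gamma(K)$ for every open or closed convex set $K$ with $K=-K$.
- *The Lindeberg–Feller theorem* (van der Vaart, 1998, Proposition 2.27). Suppose that the random vectors $\xi_{n,i}$ have fixed dimension, are independent for each $n$, and are bounded in norm by constants tending to zero. If $\sum_i\operatorname{Var}(\xi_{n,i})\to\Gamma$, then $\sum_i(\xi_{n,i}-\mathsf E\xi_{n,i})$ converges in law to $\Phi_\Gamma$.

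**Lemma B.1.** *Let $f$ and $\Lambda$ be as above, let $p\in(0,1)$, and put $\lambda=\sqrt{\Lambda\ln(1/p)/2}$. Then*
$$\mathsf P(f-\mathsf Ef<-\lambda)\le p-p^3(1-p)^2.$$

*Proof.* If $\Lambda=0$, the event is empty. Otherwise, let $Z=\exp(-4\lambda(f-\mathsf Ef)/\Lambda)$. The event is then $D=\{Z>p^{-2}\}$, and bounded differences give $\mathsf EZ\le1/p$ and $\mathsf E[Z^{-1}]\le1/p$. Markov's inequality yields $\mathsf P(D)\le p$. By the Cauchy–Schwarz inequality,
$$(1-p)^2\le\mathsf P(D^c)^2\le\mathsf E[Z1_{D^c}]\,\mathsf E[Z^{-1}]\le\mathsf E[Z1_{D^c}]/p.$$
Hence $p^{-2}\mathsf P(D)\le\mathsf EZ-\mathsf E[Z1_{D^c}]\le1/p-p(1-p)^2$. ∎

In the next lemma, the dimension $d$, the level $\gamma\in(0,1)$ and the finite nonempty set of directions $\mathcal V\subset\mathbf R^d$ are fixed. Everything else may depend on $n$.

**Lemma B.2.** *Let $z_1,\dots,z_n$ be random vectors in $[-1,1]^d$, and let $J$ be a nonrandom set of indices such that the $z_i$, $i\in J$, are independent. Let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d. standard normal and independent of $(z_1,\dots,z_n)$. For nonrandom real offsets $b_v$, define*
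$$S=\sum_{i\in J}(z_i-\mathsf Ez_i),\qquad S^*=\sum_{i=1}^nz_i\varepsilon_i,\qquad G(x)=\max_{v\in\mathcal V}\big(|v^\top x|-b_v\big).$$
*Let $c_G^*$ be the $\gamma$-quantile of $G(S^*)$ under $\mathsf P^*=\mathsf P(\cdot\mid z_1,\dots,z_n)$. Suppose that nonrandom numbers $t$ and $\Delta\ge1$ satisfy, for every $v\in\mathcal V$,*
$$t+b_v\ge-\Delta\quad\text{and}\quad\frac{t+b_v+\operatorname{sd}(v^\top S)}{\Delta}\to\infty.\tag{B.1}$$
*Then*
$$\limsup_{n\to\infty}\mathsf P\big(G(S)>(c_G^*-\Delta)\vee t\big)\le1-\gamma.$$

*Proof.* Suppose not. Then there is $\gamma'\in(0,\gamma)$ such that, along a subsequence, the probability converges to a limit greater than $1-\gamma'$. Let $c$ be the $\gamma'$-quantile of $G(S)$, so that
$$\mathsf P(G(S)<c)\le\gamma'\quad\text{and}\quad\mathsf P(G(S)>c)\le1-\gamma'.\tag{B.2}$$
The second inequality forces $c>t$ eventually. It also yields a contradiction once we show that $\mathsf P(c_G^*\ge c+\Delta)\to1$ along a further subsequence.

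Rescale each direction by setting
$$\omega_v=c+b_v+\Big(\sum_{i\in J}\mathsf E\big[(v^\top z_i)^2\big]\Big)^{1/2},\qquad\xi_i=\big(v^\top z_i/\omega_v\big)_{v\in\mathcal V}.$$
By (B.1), $\omega_v/\Delta\to\infty$. Hence the $\xi_i$ are bounded by constants tending to zero, and $-o(1)\le(c+b_v)/\omega_v\le1$. The diagonal entries of $\sum_{i\in J}\mathsf E[\xi_i\xi_i^\top]$ equal $(1-(c+b_v)/\omega_v)^2$ and are therefore bounded. Along a further subsequence,
$$\frac{c+b_v}{\omega_v}\to l_v\in[0,1],\qquad\sum_{i\in J}\mathsf E[\xi_i\xi_i^\top]\to W,\qquad\sum_{i\in J}\operatorname{Var}(\xi_i)\to\Gamma,$$
where $W-\Gamma$ is positive semidefinite and
$$l_v+\sqrt{W_{vv}}=1\quad\text{for every }v\in\mathcal V.$$
Since $l_v$ and $W_{vv}$ cannot both be zero, $\Phi_W$ gives no mass to the sets $\{y:|y_v|=l_v\}$. Let $K=\{y:|y_v|<l_v\text{ for all }v\}$. This is an open symmetric box, possibly empty.

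The entries of $\sum_{i\in J}\xi_i\xi_i^\top$ have variances at most $\sum_{i\in J}\mathsf E\|\xi_i\|^4\to0$, so this matrix converges to $W$ in probability. By Anderson's inequality, deleting the terms $i\notin J$ from $S^*$ cannot decrease the $\mathsf P^*$-probability of the symmetric convex set $\{x:G(x)\le c+\Delta\}$. Thus
$$\mathsf P^*\big(G(S^*)\le c+\Delta\big)\le\mathsf P^*\Big(\Big|\sum_{i\in J}\xi_{i,v}\varepsilon_i\Big|\le\frac{c+b_v+\Delta}{\omega_v}\text{ for all }v\Big)\ \xrightarrow{\ \mathsf P\ }\ \Phi_W(K).$$

On the other hand, $(v^\top S/\omega_v)_{v\in\mathcal V}$ converges in law to $\Phi_\Gamma$ by the Lindeberg–Feller theorem. Anderson's inequality, the portmanteau theorem and (B.2) give
$$\Phi_W(K)\le\Phi_\Gamma(K)\le\liminf_n\mathsf P\Big(\frac{|v^\top S|}{\omega_v}<\frac{c+b_v}{\omega_v}\text{ for all }v\Big)=\liminf_n\mathsf P(G(S)<c)\le\gamma'.$$
Therefore, with probability tending to one, $\mathsf P^*(G(S^*)\le c+\Delta)<\gamma$, and so $c_G^*\ge c+\Delta$. This is the required contradiction. ∎
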